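# Longer Experiments Can Destroy Data-Driven Invariant Sets: Exact Orders under a Signal-to-Noise Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ning recently computed robust positively invariant ellipsoids from data whose noise is known only through the signal-to-noise bound $W_0W_0^\top\preceq\gamma X_1X_1^\top$. This paper determines, up to constant factors, the smallest radius that any method can certify from that bound. We treat every controllable plant of spectral radius one, excited from rest by i.i.d. log-concave inputs under i.i.d. bounded noise of relative amplitude $\sigma$. The results hold with any prescribed probability below one, with constants independent of $\sigma$ and of the record length $L$. Even with the smallest valid $\gamma$, a long record admits no bounded invariant set, unless all eigenvalues are semisimple and lie on the unit circle. The critical length has order $\sigma^{-2}$ or $\sigma^{-1}$, according to the Jordan structure. Below it, the optimal radius follows an explicit law. The lower bounds cover sets of any shape and nonlinear controllers, and Ning's invariance inequality attains them when the gain is chosen freely. For the double integrator, the optimal radius has order $\sigma(1+\sigma L)^2$ until $L$ reaches order $\sigma^{-2}$. An energy bound on the noise removes this deterioration for small $\sigma$.

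**Index Terms**—Data-driven control, invariant sets, lower bounds, marginally stable systems.

## I. Introduction

A robust positively invariant (RPI) set confines a disturbed closed loop for all time [2]. Its size decides how much a tube-based predictive controller must tighten its constraints [3]. For a known linear plant, invariant ellipsoids follow from linear matrix inequalities (LMIs) [4].

If only a record of the plant is available, the set must work for every plant that could have produced the record. One route constructs this family of plants explicitly [5]. Ning [1] instead writes LMIs directly in the data, and describes the offline noise by a signal-to-noise ratio (SNR) bound going back to De Persis and Tesi [6]. The resulting sets exceed the model-based ones in both examples of [1], one of which is a double integrator. We ask how much of this gap a better method could remove.

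Exact tests decide whether a given record supports a common quadratic Lyapunov function [7]. Under energy bounds, further samples need not shrink the family of consistent plants [8]. The closest lower bounds are those of Peregudin and Dinh [9], [10], who use an energy budget proportional to the record length and hide an unstabilizable plant among the consistent ones. For scalar plants they show that long experiments can tolerate less noise than short ones, although the tolerance has a positive limit. These works concern stabilization under absolute noise bounds, and they do not give the size of invariant sets.

In identification, the growth of a marginally stable state improves the estimates [11], [12]. Under an SNR bound it can do the opposite. One scalar must cover the weakest direction of the data, and that scalar is then multiplied by the energy in the strongest direction. We quantify this effect for controllable plants of spectral radius one under i.i.d. excitation. The contributions are as follows.

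- We bound from below the radius of every invariant set certified from the SNR bound alone, and find the record length beyond which no bounded set exists. The bounds hold even if the controller is told which consistent plant it faces.
- Up to a constant fraction of that length, the invariance LMI of [1] attains the lower bound within a constant factor. Other set shapes and nonlinear feedback therefore cannot improve the order.
- The gain design of [1] can fail much earlier. For the double integrator it is infeasible once $L$ exceeds a multiple of $\sigma^{-1}$, whereas slower gains work up to order $\sigma^{-2}$.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, $^\top$ the transpose, $^*$ the conjugate transpose, and $^\dagger$ the pseudoinverse. A failure probability $\delta\in(0,1)$ is fixed throughout. The positive constants $c,C,L_0$ depend only on the plant, on $\delta$, and on the distributions in Assumption 2. Unnumbered constants may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

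## II. Preliminaries and Problem Formulation

### A. System Description

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad |w_k|\le\sigma, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^{n_u}$ and $0<\sigma\le1$.

**Assumption 1.** The pair $(A,B)$ is controllable and $A$ has spectral radius one.

Let $q\ge1$ be the size of the largest Jordan block on the unit circle. Put $s=1$ if $A$ has an eigenvalue inside the circle, and $s=0$ otherwise.

**Assumption 2.** The experiment starts at $x_0=0$. Its inputs are i.i.d. and log-concave, with zero mean and identity covariance. Its noise is $w_k=\sigma\omega_k$, where the $\omega_k$ are i.i.d. and independent of the inputs, with zero mean, nonsingular covariance and $|\omega_k|\le1$.

Uniform and Gaussian inputs both qualify. The matrices $X_0,U_0,W_0$ collect the samples at times $0,\dots,L-1$, and $X_1$ collects the states at times $1,\dots,L$. Write $Z=[X_0^\top\ U_0^\top]^\top$ and $S=X_1X_1^\top$. A level $\gamma$ is *valid* if
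$$W_0W_0^\top\preceq\gamma S, \tag{2}$$
and $\gamma_L$ denotes the smallest valid level. The set $\Sigma(\gamma)$ of *consistent plants* contains all real $(A',B')$ whose residual $X_1-A'X_0-B'U_0$ satisfies (2) in place of $W_0$.

**Definition 1.** A plant *attains* radius $r$ if some initial state and some causal feedback policy keep $|x_k|\le r$ for all $k$ and all disturbances in (1). Let $r^\star(\gamma)\in(0,\infty]$ be the infimum of the radii attained by every plant in $\Sigma(\gamma)$, where the policy may depend on the plant.

Every nonempty RPI set certified from the data and (2) alone has radius at least $r^\star(\gamma)$.

### B. Problem Formulation

Put $G=Z^\dagger[I\ K^\top]^\top$ and $\Gamma=\gamma S$. By a Schur complement, the LMI of [1, Theorem 1] asks for $Q\succ0$, $\tau>0$ and $\alpha\in(0,1)$ such that
$$\frac{|Q^{1/2}G^\top(X_1^\top\eta+\zeta)|^2}{1-\alpha}\le\tau|\zeta|^2+\eta^\top\Big(Q-\tau\Gamma-\frac{\sigma^2}{\alpha}I\Big)\eta \tag{3}$$
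for all $\eta\in\mathbb R^n$ and $\zeta\in\mathbb R^L$. The ellipsoid $\{x:x^\top Q^{-1}x\le1\}$ is then RPI for every consistent plant under $u=Kx$. Let $r_{\rm e}(\gamma)$ be the infimum of $\|Q\|^{1/2}$ over all solutions $(K,Q,\tau,\alpha)$. Thus $r^\star\le r_{\rm e}$.

**Problem 1.** Determine the orders of $r^\star(\gamma)$ and $r_{\rm e}(\gamma)$ in $\sigma$, $L$ and $\gamma$.

The answer involves
$$\bar\gamma=L^{-\min(q,2)},\qquad \theta=\sqrt\gamma\,L^{q-1/2},\qquad T=\max\Big\{1,\ \theta^{\frac1{q-1}},\ \big(\theta/\sqrt L\big)^{\frac1{q-2}}\Big\}.$$
The second entry of $T$ is omitted if $q=1$, and the third if $q\le2$.

### C. Mathematical Preliminaries

Fix a Jordan basis of $A^\top$ that is closed under conjugation and real for real eigenvalues. Scale each chain with eigenvalue $|\lambda|=1$ so that
$$A^\top e_i=\lambda(e_i+e_{i-1}),\qquad e_0=0.$$
The vector $e_i$ has *level* $i$. For $\xi\in\mathbb C^n$, let $E_i(\xi)$ be the sum of the squared moduli of its level-$i$ coordinates. Let $E_{\rm s}(\xi)$ be the same sum over the stable coordinates. For $t\ge1$ define
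$$[\xi]_t^2=\sum_{i=1}^qt^{2i-2}E_i(\xi),\qquad \|\xi\|_t^2=E_{\rm s}(\xi)+t[\xi]_t^2 .$$
These Hermitian forms are invariant under conjugation, and $\|\xi\|_1\asymp|\xi|$.

**Lemma 1.** There is an integer $t_0$ such that, for all integers $t\ge t_0$,
$$\sum_{j<t}|B^\top(A^\top)^j\xi|^2\asymp\sum_{j<t}|(A^\top)^j\xi|^2\asymp\|\xi\|_t^2 .$$
Moreover, $[(A^\top)^j\xi]_t\le C[\xi]_t$ for $0\le j\le t$.

*Proof.* On a chain with coordinates $\xi^l$, the $i$-th coordinate of $(A^\top)^j\xi$ is $\lambda^j\sum_{l\ge i}\binom j{l-i}\xi^l$. This gives all the upper bounds on the chain. For the lower bound, take $i=1$ and put $a_l=t^{l-1}\xi^l$. As $t\to\infty$,
$$\frac1t\sum_{j<t}\Big|\sum_l\binom j{l-1}t^{1-l}a_l\Big|^2\to\int_0^1\Big|\sum_l\frac{a_ly^{l-1}}{(l-1)!}\Big|^2dy,$$
and the limit is a positive definite form in $a$. The stable coordinates contribute a quantity of order $E_{\rm s}(\xi)$ to the middle sum. Finally, controllability gives $|v|^2\le C\sum_{j<n}|B^\top(A^\top)^jv|^2$. Apply this to $v=(A^\top)^j\xi$ and sum over $j\le t-n$ to bound the first sum from below. ∎

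The growth rates in the next lemma are classical for autoregressions [11]. We give a proof that is uniform in $\sigma$.

**Lemma 2.** Under Assumptions 1 and 2, for $L\ge L_0$, the following hold with probability at least $1-\delta$ for all complex $\xi,\nu$:
$$|X_0^\top\xi+U_0^\top\nu|^2\asymp L(\|\xi\|_L^2+|\nu|^2),\quad |X_1^\top\xi|^2\asymp L\|\xi\|_L^2,\quad |W_0^\top\xi|^2\asymp\sigma^2L|\xi|^2. \tag{4}$$
On this event, $\gamma_L\asymp\sigma^2L^{s-1}$.

*Proof.* It suffices to treat real vectors. Let $H\succ0$ satisfy $|H\xi|=\|\xi\|_L$. Put $z_t=(H^{-1}x_t,u_t)\in\mathbb R^N$, with $N=n+n_u$, and $V=L^{-1}\sum_{t<L}z_tz_t^\top$. Lemma 1 gives $\mathbb E|H^{-1}x_t|^2\le C$ for $t\le L$. By Markov's inequality, $\operatorname{tr}V\le C$ and $|H^{-1}x_L|\le C$ with probability at least $1-\delta/3$.

Consider the tuples $k_1<\dots<k_N<L$ whose gaps, starting from $k_0=0$, are all at least $L/(2N)$. There are at least $cL^N$ of them. Fix a tuple and an index $j$. Condition on all the noise and on the inputs up to time $k_{j-1}$, and choose a unit vector $a$ orthogonal to $z_{k_1},\dots,z_{k_{j-1}}$.

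The variable $a^\top z_{k_j}$ is conditionally log-concave, with variance at least $c$ by Lemma 1. A log-concave density on the line is bounded by the reciprocal of its standard deviation [13]. Hence $|a^\top z_{k_j}|\le\epsilon$ has probability at most $C\epsilon$. It follows that $|\det[z_{k_1}\cdots z_{k_N}]|\ge\epsilon^N$, except with probability $CN\epsilon$.

By Markov's inequality, at least half of the tuples satisfy this bound, except with probability $2CN\epsilon$. Choose $\epsilon$ to make this probability at most $\delta/3$. The Cauchy–Binet formula gives $\det V\ge c$, and with the trace bound this yields $V\succeq cI$.

This proves the first relation in (4). The second follows from $S=X_0X_0^\top+x_Lx_L^\top$, and the third from the law of large numbers. Finally, $\gamma_L\asymp\sigma^2\max_\xi|\xi|^2/\|\xi\|_L^2\asymp\sigma^2L^{s-1}$. ∎

## III. Lower Bounds

### A. Hard Consistent Plants

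The first lemma lets us prescribe the dynamics of one coordinate of a consistent plant. It is a case of the projection results in [7, Section 3.3], and it needs no slack in $\gamma$.

**Lemma 3.** Let $\gamma$ be valid and $\xi,f\in\mathbb C^n$. Suppose that either $\xi\ne0$ and $f$ are real and $\Xi=\xi$, or $\Xi=[\operatorname{Re}\xi\ \ \operatorname{Im}\xi]$ has rank two. If
$$|X_1^\top\xi-X_0^\top f|^2\le\gamma\,\lambda_{\min}(\Xi^\top S\Xi), \tag{5}$$
then some $(A',B')\in\Sigma(\gamma)$ satisfies $A'^\top\xi=f$ and $B'^\top\xi=0$.

*Proof.* Form $F$ from $f$ as $\Xi$ is formed from $\xi$, and put $R=\Xi^\top X_1-F^\top X_0$. Then $RR^\top\preceq\gamma\,\Xi^\top S\Xi$ by (5). Let $\Pi=Z^\dagger Z$ and $E=X_1(I-\Pi)=W_0(I-\Pi)$. Validity gives $D=\gamma S-EE^\top\succeq0$.

Since $R(I-\Pi)=\Xi^\top E$, we have $R\Pi R^\top\preceq\Xi^\top D\Xi$. Hence $R\Pi=\Xi^\top D^{1/2}\Omega$ for some $\Omega=\Omega\Pi$ with $\|\Omega\|\le1$. The matrix $W'=E+D^{1/2}\Omega$ satisfies (2), and $\Xi^\top W'=R$.

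The rows of $X_1-W'$ lie in the row space of $Z$, so $X_1-W'=[A'\ B']Z$ for a consistent plant. The matrix $J=\Xi^\top[A'\ B']-[F^\top\ 0]$ then satisfies $JZ=0$. Subtracting $\Xi(\Xi^\top\Xi)^{-1}J$ from $[A'\ B']$ leaves the residual unchanged and gives the claim. ∎

The second lemma is a time-domain form of the classical limitation imposed by a nonminimum-phase zero [14].

**Lemma 4.** Suppose that $\xi\ne0$, $B'^\top\xi=0$ and $A'^\top\xi=\mu\xi+\phi$ with $|\mu|\ge1$. Every radius $r$ attained by $(A',B')$ satisfies $|\phi|\,r\ge\sigma|\xi|/2$. In particular, no radius is attained if $\phi=0$.

*Proof.* Under any policy,
$$\mu^{-k}\xi^\top x_k=\xi^\top x_0+\sum_{j<k}\mu^{-j-1}(\phi^\top x_j+\xi^\top w_j).$$
Put $v_j=\mu^{-j-1}\xi$ and $a_k=\sum_{j<k}|\mu|^{-j-1}$. One of $\sum_{j<k}|\operatorname{Re}v_j|$ and $\sum_{j<k}|\operatorname{Im}v_j|$ is at least $a_k|\xi|/2$. Align each $w_j$, of norm $\sigma$, with that part of $v_j$. Choose the common sign to agree with the same part of $\xi^\top x_0$. Then
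$$|\mu|^{-k}|\xi|\,r\ge a_k(\sigma|\xi|/2-|\phi|\,r).$$
Divide by $a_k$ and let $k\to\infty$. ∎

### B. Radius and Existence of RPI Sets

**Theorem 1.** Under Assumptions 1 and 2, on the event of Lemma 2, every valid $\gamma$ satisfies:

(a) $r^\star(\gamma)=\infty$ if $\gamma\ge C\bar\gamma$;

(b) $r^\star(\gamma)\ge c\,\sigma(1+\theta)T$.

*Proof.* Fix a chain $e_1,\dots,e_q$ of maximal length on the unit circle, with eigenvalue $\lambda$. We use vectors $\xi$ in its span whose $e_q$-coordinate is one.

For a real unit vector $a$, the vector $\Xi a$ has a level-$q$ coordinate of modulus at least $1/2$. Hence (4) gives $\lambda_{\min}(\Xi^\top S\Xi)\ge cL^{2q}$. Also,
$$X_1^\top\xi-X_0^\top f=X_0^\top(A^\top\xi-f)+U_0^\top B^\top\xi+W_0^\top\xi .$$
By (4), there is therefore a constant $c_*>0$ such that (5) holds whenever
$$\|A^\top\xi-f\|_L^2+|\xi|^2\le c_*\gamma L^{2q-1}=c_*\theta^2. \tag{6}$$

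(a) Take $\xi=e_q$ and $f=\lambda e_q$, so that $A^\top\xi-f=\lambda e_{q-1}$. The left side of (6) is at most $C$ if $q=1$, and at most $CL^{2q-3}$ if $q\ge2$. In both cases it is at most $C\bar\gamma L^{2q-1}$. Apply Lemma 3, and then Lemma 4 with $\phi=0$.

(b) A single disturbance step shows that $r^\star\ge\sigma$, which settles the claim for bounded $\theta$. Together with (a), this also settles $q=1$. So let $q\ge2$ and $b=\epsilon\theta\ge1$, with a small constant $\epsilon$ chosen below. Put
$$t=\max\big\{b^{1/(q-1)},\ (b/\sqrt L)^{1/(q-2)}\big\},$$
omitting the second entry if $q=2$. Then $t\ge1$, $t\asymp T$ and $t^{q-2}\le b$. Define
$$\xi=be_1+\sum_{i=2}^qt^{q-i}e_i,\qquad \mu=\lambda(1+1/t).$$
The chain relations telescope to
$$A^\top\xi-\mu\xi=\lambda ge_1-\lambda e_q/t,\qquad g=t^{q-2}-b/t .$$
If $t^{q-1}=b$, then $g=0$. Otherwise $t^{q-1}>b$ and $t^{q-2}=b/\sqrt L$. In either case $0\le g\le b/\sqrt L$.

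Take $f=\mu\xi-\lambda e_q/t$. Then $\|A^\top\xi-f\|_L^2=g^2L\le b^2$ and $|\xi|\asymp b$, with constants independent of $\epsilon$. Thus (6) holds for small $\epsilon$. Lemmas 3 and 4, with $\phi=-\lambda e_q/t$, give $r^\star\ge c\sigma bt\ge c\sigma(1+\theta)T$. ∎

**Remark 1.** Theorem 1 also applies to the output-feedback set of [1, Theorem 4]. For each consistent plant, the observer-based controller used there is one of the policies in Definition 1.

**Remark 2.** Knowing that the plant is controllable does not help a single policy. The segment from $(A,B)$ to a hard plant lies in $\Sigma(\gamma)$, and all but finitely many of its points are controllable. A finite trajectory of the hard plant with $|w_k|\le\sigma/2$ is also a trajectory of nearby points with $|w_k|\le\sigma$. The bounds therefore lose at most a factor of two.

### C. The Published Gain Design and Other Experiments

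**Proposition 1.** Under Assumptions 1 and 2, on the event of Lemma 2, the gain program of [1, Proposition 1] is infeasible for every valid $\gamma$ with $\theta\ge C$. This holds for all weights and tuning parameters.

*Proof.* By (7b), (7d), (7e) and (9) of [1], a feasible point provides $K$ and $\bar H\succ0$ with
$$\bar H\succeq2\gamma S,\qquad K\bar HK^\top\preceq U_0U_0^\top,\qquad (A+BK)\bar H(A+BK)^\top\preceq\bar H/2 .$$
Run the noise-free closed loop from any $x_0$ with $x_0^\top\bar H^{-1}x_0\le1$. The state decays exponentially, and $|u_k|\le C\sqrt L\,2^{-k/2}$.

Put $\xi_k=(A^\top)^{-k}e_q$, with the inverse taken on the span of the chain. These vectors grow polynomially, and $\xi_{k+1}^\top x_{k+1}=\xi_k^\top x_k+\xi_{k+1}^\top Bu_k$. Summing over $k$ gives $|e_q^\top x_0|\le C\sqrt L$, so $e_q^*\bar He_q\le CL$. On the other hand, (4) gives $e_q^*\bar He_q\ge c\gamma L^{2q}$. Hence $\theta\le C$. ∎

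The collapse is not confined to white inputs or to marginal stability.

**Proposition 2.** Replace Assumption 1 by controllability alone. In each of the following cases, with probability at least $1-\delta$, $r^\star(\gamma)=\infty$ for every valid $\gamma$.

(a) The matrix $A$ has the eigenvalue $1$ and an eigenvalue $|\lambda'|<1$, and $L\ge C\sigma^{-4}$. The initial state and noise are as in Assumption 2. The input is any sequence with $|u_k|\le1$ that is independent of the noise.

(b) The matrix $A$ has eigenvalues with $|\lambda|>\max(1,|\lambda'|)$, Assumption 2 holds, and $L\ge C\log(2/\sigma)$.

*Proof.* Put $\lambda=1$ in (a). Let $e,e'$ be eigenvectors of $A^\top$ for $\lambda,\lambda'$, and put $y_k=e^\top x_k$. Each estimate below fails with probability at most $\delta/10$, for suitable constants. In both cases,
$$|X_1^\top e-\lambda X_0^\top e|^2\le CL,\qquad \gamma\ge\frac{|W_0^\top e'|^2}{|X_1^\top e'|^2}\ge\frac{c\sigma^2L}{|X_1^\top e'|^2}.$$
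We verify (5) for $\xi=e$ and $f=\lambda e$. Lemmas 3 and 4 then finish the proof.

(a) The sequence $e'^\top x_k$ is bounded, so $\gamma\ge c\sigma^2$. Given the input, $y_k$ is a shifted random walk with steps $\sigma e^\top\omega_k$. For $k\ge L/2$, the Berry–Esseen theorem gives $\Pr(|y_k|\le\epsilon\sigma\sqrt L)\le C(\epsilon+L^{-1/2})$. By Markov's inequality, at least half of these $k$ have $|y_k|>\epsilon\sigma\sqrt L$, for a small constant $\epsilon$. Thus $|X_1^\top e|^2\ge c\sigma^2L^2$, and (5) holds when $\sigma^4L\ge C$.

(b) Fix $\varrho$ with $\max(1,|\lambda'|)<\varrho<|\lambda|$. Markov's inequality gives $|X_1^\top e'|^2\le C\varrho^{2L}$. The variable $\lambda^{2-L}y_{L-1}$ is the sum of $e^\top Bu_0$ and an independent term, and $e^\top B\ne0$. Log-concavity therefore gives $|y_{L-1}|\ge c|\lambda|^L$. Also $|y_L-\lambda y_{L-1}|\le C$.

If $\lambda$ is not real, then $(\operatorname{Re}z)^2+(\operatorname{Re}\lambda z)^2\ge c|z|^2$ for all complex $z$. So for real and nonreal $\lambda$ alike, the last two samples give $\lambda_{\min}(\Xi^\top S\Xi)\ge c|\lambda|^{2L}$. Thus (5) holds when $\sigma^2(|\lambda|/\varrho)^{2L}\ge C$. ∎

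## IV. Matching Synthesis

The hard plant in Theorem 1(b) has a zero at distance of order $1/T$ outside the unit circle. We match the bound with a gain whose guaranteed decay rate is also of order $1/T$, in the spirit of low-gain feedback [15].

### A. State-Feedback Gain Design

For an integer $t\ge t_0$ and $h\in[0,1]$, define the forms
$$m(\xi)=\|\xi\|_1^2+h^2[\xi]_t^2,\qquad M(\xi)=\|\xi\|_1^2+h^2t^2[\xi]_t^2 .$$

**Lemma 5.** Under Assumption 1, there are $c_1,c_2,C>0$, independent of $t$ and $h$, with the following property. For $0<\alpha\le c_1/t$ there exist $K$ and $P\succ0$ such that $\|P\|\le Ct(1+h^2t^{2q-2})$ and
$$\big|P^{1/2}\big((A+BK)^\top\eta+d+K^\top\beta\big)\big|^2\le M(d)+|\beta|^2+(1-\alpha)\eta^\top P\eta-c_2m(\eta) \tag{7}$$
for all real $\eta,d,\beta$.

*Proof. Step 1: an inequality for sequences.* Let $(\xi_k)_{k\ge0}$ be real and finitely supported. Put $d_k=A^\top\xi_{k+1}-\xi_k$ and $\beta_k=B^\top\xi_{k+1}$. For $0\le j\le p$,
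$$\xi_{k+p-j}=(A^\top)^j\xi_{k+p}-\sum_{i=1}^j(A^\top)^{j-i}d_{k+p-i}. \tag{8}$$

First take $p=n$ and apply $B^\top$ for $j<n$. Controllability bounds $|\xi_{k+n}|$ by $C\sum_{i<n}(|d_{k+i}|+|\beta_{k+i}|)$. The case $j=n$ gives the same bound for $|\xi_k|$. Hence
$$\sum_k|\xi_k|^2\le C\sum_k(|d_k|^2+|\beta_k|^2).$$

Next take $p=t$ and keep only the unit-circle coordinates. By Lemma 1, the sum in (8) has $[\cdot]_t$-norm at most $C\sum_{i<t}[d_{k+i}]_t$. Lemma 1 also gives $t[\xi_{k+t}]_t^2\le C\sum_{j<t}|(A^\top)^j\xi_{k+t}|^2$. Therefore
$$[\xi_{k+t}]_t^2\le\frac Ct\sum_{j<t}|\xi_{k+t-j}|^2+Ct\sum_{i<t}[d_{k+i}]_t^2 .$$
The case $j=t$ of (8) gives the same bound for $[\xi_k]_t^2$. Summing over $k$ and using $h\le1$, we obtain
$$\sum_km(\xi_k)\le C_1\sum_k\big(M(d_k)+|\beta_k|^2\big).$$

*Step 2: a decay rate.* Put $a=(1-\alpha)^{-1/2}$ and $d_k'=aA^\top\xi_{k+1}-\xi_k$. Then $d_k=d_k'/a-(1-1/a)\xi_k$, with $1-1/a\le\alpha$. Since $M\le t^2m$, we have $M(d_k)\le2M(d_k')+2c_1^2m(\xi_k)$. Choose $c_1\le1/2$ with $4c_1^2C_1\le1$, and put $m'=m/(4C_1)$. Then
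$$\sum_{k\ge0}\big(M(d_k')+|a\beta_k|^2\big)\ge\sum_{k\ge0}m'(\xi_k). \tag{9}$$

*Step 3: the gain.* We use the dynamic-programming construction of $H_\infty$ control [16] in dual form. Define
$$\xi^\top P\xi=\inf\Big\{\sum_{k\ge0}\big(M(d_k')+|a\beta_k|^2-m'(\xi_{k+1})\big):\ \xi_0=\xi\Big\},$$
where the infimum is over finitely supported sequences. This is a decreasing limit of quadratic forms, and $\xi^\top P\xi\ge m'(\xi)$ by (9). Consequently
$$\mathcal H(\xi,\nu)=\inf_\eta\big\{M(aA^\top\eta-\xi)+|aB^\top\eta-\nu|^2+\eta^\top P\eta-m'(\eta)\big\}$$
is a positive semidefinite form. Bellman's equation says that $\mathcal H(\xi,0)=\xi^\top P\xi$.

Completing the square yields $K$ with $\mathcal H(\xi,\nu)\ge|P^{1/2}(\xi+K^\top\nu)|^2$. Put $\xi=A^\top\eta+d$ and $\nu=B^\top\eta+\beta$, and test the infimum at $\eta/a$. This gives (7) with $c_2=1/(8C_1)$.

*Step 4: the size of $P$.* Adding real and imaginary parts in Bellman's equation gives, for complex vectors,
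$$\xi^*P\xi\le M(aA^\top\eta-\xi)+|aB^\top\eta|^2+\eta^*P\eta .$$
For a stable basis vector $\xi$, the choice $\eta=0$ gives $\xi^*P\xi\le1$. For $\xi=e_i$, choose $\eta=(1-1/t)e_i/(a\lambda)$. Then $aA^\top\eta-\xi=-e_i/t+(1-1/t)e_{i-1}$, and
$$e_i^*Pe_i\le C(1+h^2t^{2i-2})+(1-1/t)\,e_i^*Pe_i .$$
These bounds on a fixed basis give the stated bound on $\|P\|$. ∎

### B. Computation of the RPI Set

**Theorem 2.** Under Assumptions 1 and 2, on the event of Lemma 2, the following hold.

(a) Every valid $\gamma\le c\bar\gamma$ satisfies $r_{\rm e}(\gamma)\le C\sigma(1+\theta)T$. Hence
$$r^\star(\gamma)\asymp r_{\rm e}(\gamma)\asymp\sigma(1+\theta)T .$$

(b) If $\sigma\le c$, then (3) with the energy bound $\Gamma=\sigma^2LI$ has a solution with $\|Q\|^{1/2}\le C\sigma$.

*Proof.* In both cases $W_0W_0^\top\preceq\Gamma$. We will choose $t$ and $h$ so that
$$t_0\le t\le L,\qquad h\le1,\qquad ht\le\sqrt L, \tag{10}$$
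which implies $M(d)\le2\|d\|_L^2$. Take $K,P$ from Lemma 5, with $c_1/(2t)\le\alpha\le c_1/t$.

Given $\eta$ and $\zeta$, put $(d,\beta)=Z^{\dagger\top}(W_0^\top\eta+\zeta)$. Since $Z$ has full row rank,
$$G^\top(X_1^\top\eta+\zeta)=(A+BK)^\top\eta+d+K^\top\beta .$$
The vector $X_0^\top d+U_0^\top\beta$ is an orthogonal projection of $W_0^\top\eta+\zeta$. So (4) gives a constant $C_0$, independent of $t$ and $h$, with
$$M(d)+|\beta|^2\le\frac{C_0}L\big(|\zeta|^2+\eta^\top\Gamma\eta\big).$$

Suppose, in addition, that
$$\eta^\top\Gamma\eta\le\frac{c_2L}{4C_0}\,m(\eta)\quad\text{for all }\eta. \tag{11}$$
Then $c_2m(\eta)\ge2C_0\eta^\top\Gamma\eta/L+c_3|\eta|^2$ for a constant $c_3>0$. Multiplying (7) by $\sigma^2/(c_3\alpha(1-\alpha))$ now gives (3), with
$$Q=\frac{\sigma^2}{c_3\alpha}P,\qquad \tau=\frac{C_0\sigma^2}{c_3\alpha(1-\alpha)L}.$$
By Lemma 5,
$$\|Q\|\le C\sigma^2t^2(1+h^2t^{2q-2}). \tag{12}$$
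It remains to arrange (10) and (11).

(b) Take $h=0$ and $t=t_0$. Then (11) holds for $\sigma\le c$.

(a) For $t\le L$, relation (4) and the identity $\gamma L^{2i-1}=\theta^2L^{2i-2q}$ give
$$\gamma\,\eta^\top S\eta\le CL\big(\gamma\|\eta\|_1^2+\theta^2t^{2-2q}[\eta]_t^2\big).$$
Thus there is a constant $\kappa$ such that (11) holds whenever $h=\kappa\theta t^{1-q}$ and $\gamma\le\bar\gamma/\kappa^2$. For this $h$, the last two conditions in (10) read
$$t^{q-1}\ge\kappa\theta,\qquad t^{q-2}\ge\kappa\theta/\sqrt L .$$
If $q=1$, then $\kappa\theta\le1$, and $t=t_0$ satisfies both when $L\ge t_0^2$. If $q\ge2$, then $\kappa\theta\le L^{q-3/2}$, and $t=L$ satisfies both. The least admissible integer $t\ge t_0$ therefore obeys $t\le L$ and $t\le CT$. Substituting it in (12) proves the upper bound, and Theorem 1(b) gives the rest. ∎

**Remark 3.** The proof uses the true plant only to show that a solution exists. For fixed $\alpha$, the matrix form of (3) is an LMI in $Q$, $KQ$ and $\tau$. Minimizing $\operatorname{tr}Q$ over these variables, with $\alpha$ ranging over negative powers of two, attains the same order from the data alone.

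## V. Case Studies

We now apply the theorems with the most favorable level, $\gamma=\gamma_L\asymp\sigma^2L^{s-1}$. Comparing it with $\bar\gamma$ gives the critical lengths in Table I. For $L_0\le L\le cL_{\rm c}$, the optimal radius has order $\sigma(1+\theta)T$. For $L\ge CL_{\rm c}$, no bounded RPI set can be certified.

**Table I.** Orders under Assumptions 1 and 2, with $\gamma=\gamma_L$.

| Eigenvalue inside the circle | Largest block on the circle | $\theta$ | Critical length $L_{\rm c}$ |
|---|---|---|---|
| no | $q=1$ | $\sigma$ | none, if $\sigma\le c$ |
| no | $q\ge2$ | $\sigma L^{q-1}$ | $\sigma^{-2}$ |
| yes | $q=1$ | $\sigma L^{1/2}$ | $\sigma^{-2}$ |
| yes | $q\ge2$ | $\sigma L^{q-1/2}$ | $\sigma^{-1}$ |

### A. Case Study I: Integrator Chains

The double integrator of [1] has $q=2$ and $s=0$. Therefore
$$r^\star\asymp r_{\rm e}\asymp\sigma(1+\sigma L)^2\qquad(L_0\le L\le c\sigma^{-2}).$$
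The radius has the model-based order $\sigma$ only while $L$ is at most of order $\sigma^{-1}$. Beyond a multiple of $\sigma^{-1}$, the gain program of [1] is infeasible by Proposition 1. Redesigning the gain extends the usable length to order $\sigma^{-2}$, at the price of quadratic growth of the radius. No method based on (2) alone does better in either respect.

A sufficient test for collapse can be read off the position samples $p_k$. If
$$\sum_{k=0}^{L-1}(p_{k+1}-p_k)^2\le\gamma\sum_{k=1}^Lp_k^2,$$
then Lemma 3 supplies a consistent plant whose position does not respond to the input.

Longer chains have one more regime. For the triple integrator, the optimal radius has order $\sigma$ up to $L=\sigma^{-1/2}$, then $\sigma^{5/2}L^3$ up to $L=\sigma^{-1}$, and then $\sigma^3L^{7/2}$ up to $L=c\sigma^{-2}$.

### B. Case Study II: An Integrator with a Stable Lag

A position servo with eigenvalues $1$ and $\lambda'\in(0,1)$ has $q=1$ and $s=1$. Its optimal radius stays of order $\sigma$ for $L_0\le L\le c\sigma^{-2}$, and is infinite for $L\ge C\sigma^{-2}$. By Proposition 2(a), no bounded open-loop input postpones the collapse beyond order $\sigma^{-4}$.

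## VI. Conclusion

For controllable plants of spectral radius one under i.i.d. excitation, we determined the order of the smallest RPI set that an SNR bound can certify, and the record length at which such sets cease to exist. With a free gain, the ellipsoids of [1] are optimal in order. The remaining loss is caused by the SNR description itself: for small $\sigma$, the energy bound $W_0W_0^\top\preceq\sigma^2LI$ restores a radius of order $\sigma$ at every length $L\ge L_0$.

The constants depend on the plant and are not optimized. Matching constructions for output feedback, and exact orders for optimized or closed-loop experiments, remain open.
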